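# Sumformer by Counting: An Elementary Proof of Universal Approximation for Efficient Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient Transformers such as Linformer and Performer avoid the quadratic cost of attention. Alberti, Dern, Thesing and Kutyniok showed that they still approximate every continuous equivariant sequence-to-sequence function uniformly on compact sets, with a single attention layer. Their proof passes through an intermediate architecture, the Sumformer. We prove these theorems using only the pigeonhole principle, a finite subcover and a telescoping sum. The approximating Sumformer is written down directly as a pair of ReLU networks of fixed depth, and a Transformer, Linformer or Performer computes it exactly. The proof needs no symmetric polynomials, no injective embedding of multisets, no Stone–Weierstrass theorem and no approximation theorem for feed-forward networks.

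## 1. Introduction

In a Transformer (Vaswani et al., 2017), each of $n$ tokens attends to all the others, at a cost quadratic in $n$. Linformer (Wang et al., 2020) and Performer (Choromanski et al., 2021) use cheaper forms of attention. This raises the question of whether they can still approximate the same functions.

Alberti et al. (2023) proved that they can. Their central theorem says that a token needs to learn only one thing about the rest of the sequence, namely a sum $\sum_t\phi(x_t)$ of token-wise features. All three forms of attention can compute such a sum.

This paper derives the theorem from one observation. Place small disjoint balls around the distinct tokens of a sequence $Z$. If each ball contains at least as many tokens of $X$ as of $Z$, then $X$ is close to a reordering of $Z$. Sums of tent functions certify these counts, and tent functions are ReLU networks.

### 1.1. Summary of contributions

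We turn this observation into a counting lemma (Sec. 3) and deduce the universality of Sumformer (Sec. 4.1). We then implement the resulting Sumformer without error in a Transformer (Sec. 4.2), a Linformer and a Performer (Sec. 4.3).

The statements keep their full strength: an arbitrary compact token set, an arbitrary continuous equivariant target, the supremum norm and one attention layer. These proofs are complete in the main text and cite no result.

As an optional refinement, we reduce the latent dimension to $2(n-1)d+1$ for tokens in $\mathbb R^d$, independently of the accuracy (Sec. 4.2.1).

### 1.2. Related work

Earlier proofs of universality for sum-based architectures mostly follow one of three routes.

**Stone–Weierstrass.** The continuous proof of Alberti et al. (2023) builds on Hutter (2020). It approximates the target by polynomials and uses the fact that power sums generate the multisymmetric polynomials. Segol and Lipman (2020) argue similarly. For invariant functions, Han et al. (2019) replace the generation theorem by Ryser's formula for the permanent. One can also apply Stone–Weierstrass directly to the algebra generated by pooled features, after checking that they separate inputs; compare Pevný and Kovařík (2019).

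**Injective sums.** Here one constructs a sum that determines the multiset of tokens, proves that its inverse is continuous, and extends the resulting decoder. This goes back to Deep Sets (Zaheer et al., 2017) for $d=1$. Chen et al. (2023) and Amir et al. (2023) treat general $d$.

**Grids.** Rounding the tokens to a grid gives the discontinuous proof of Alberti et al. (2023) and the second proof of Han et al. (2019), who remark that their cutoffs can be smoothed. Rounding is elementary, but a network cannot approximate a jump uniformly. By itself it therefore does not give the supremum-norm theorem for Transformers. Yun et al. (2020) and Kajitsuka and Sato (2024) use grids to obtain $L^p$ approximation.

The first two routes give the shortest earlier proofs we know of the supremum-norm theorems. Each needs a separation or generation argument, then a general density or extension theorem, and finally the classical approximation theorem for networks. In our proof the counting lemma is the separation argument, and one explicit formula replaces both general theorems. Siegel et al. (2026) obtain approximation rates for ReLU Sumformers and Transformers, a quantitative question that we do not address.

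Several of our ingredients are borrowed.

- Pooled bump functions appear in the universality proof for PointNet (Qi et al., 2017). Reshef and Dym (2025) show that piecewise linear sums can distinguish well-separated point sets.
- Partitions of unity are standard in ReLU approximation (Yarotsky, 2017). Ours is an additive form of the telescoping construction in Rudin (1987, Theorem 2.13).
- Computing the Sumformer's sum with a constant attention matrix is the idea of Alberti et al. (2023). Averaging with a zero query also appears in Lee et al. (2019).

Our contribution is to centre the bumps at the tokens of each sequence, with a radius adapted to that sequence, and to join the resulting local tests by compactness. There are then no grid boundaries to handle, and the sum need not be injective.

## 2. Preliminaries

Throughout, $\mathcal X\subset\mathbb R^d$ is nonempty and compact, and $\mathcal Y\subseteq\mathbb R^d$. A sequence $X=[x_1,\dots,x_n]$ is a matrix whose rows are its tokens. We write $|\cdot|$ for the $\ell^1$ norm of a vector, $\|\cdot\|_\infty$ for the largest absolute entry of a matrix, and $\mathbf 1_{p\times q}$ for the all-ones matrix.

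Let $u_+=\max(u,0)$. A *ReLU network with $L$ hidden layers* is a composition of $L+1$ affine maps, with $u\mapsto u_+$ applied coordinatewise between consecutive maps. Since $|u|=u_++(-u)_+$ for real $u$, the $\ell^1$ norm takes one hidden layer.

### 2.1. Transformer

**Definition 2.1 (Attention Head).** For $H\in\mathbb R^{n\times\hat d}$ and $W_Q,W_K,W_V\in\mathbb R^{\hat d\times\hat d}$, let
$$\mathrm{Att}(H)=\rho\Big(HW_Q(HW_K)^\top/\sqrt{\hat d}\Big)\,HW_V,$$
where $\rho$ is the row-wise softmax. Our attention layers consist of one head, with the identity as output matrix.

**Definition 2.2 (Transformer Network).** A *block* is a map
$$H\mapsto H+\mathrm{FC}\big(H+\mathrm{Att}(H)\big),$$
where $\mathrm{FC}$ is a ReLU network with one hidden layer, applied to each row. A *Transformer* pads each token with zeros to some width $\hat d$, applies finitely many blocks, and returns the last $d$ coordinates of each row.

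The padding makes explicit a convention of Alberti et al. (2023), whose construction also widens the tokens before the attention layer.

### 2.2. Efficient Transformer

The two efficient architectures change only the head. Each has a size parameter $k\ge1$.

**Definition 2.3 (Linformer Attention Head).** For $E,F\in\mathbb R^{k\times n}$, let
$$\mathrm{Att}_{\rm Lin}(H)=\rho\Big(HW_Q(EHW_K)^\top/\sqrt{\hat d}\Big)\,FHW_V.$$

**Definition 2.4 (Performer Attention Head).** For vectors $\omega_1,\dots,\omega_k\in\mathbb R^{\hat d}$, usually drawn from a Gaussian, let
$$\kappa(h)=k^{-1/2}e^{-\|h\|_2^2/2}\big(e^{\omega_1\cdot h},\dots,e^{\omega_k\cdot h}\big).$$
With $\kappa$ applied to each row, let
$$\mathrm{Att}_{\rm Per}(H)=\kappa(HW_Q)\big(\kappa(HW_K)^\top HW_V\big).$$

### 2.3. Equivariant Functions

**Definition 2.5 (Equivariance).** A function $f=[f_1,\dots,f_n]:\mathcal X^n\to\mathcal Y^n$ is *equivariant* if
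$$f_j([x_{\pi(1)},\dots,x_{\pi(n)}])=f_{\pi(j)}(X)$$
for all $X$, all $j$ and all permutations $\pi$. The continuous equivariant functions form the class $\mathcal F^n_{\rm equi}(\mathcal X,\mathcal Y)$.

## 3. Sumformer

**Definition 3.1 (Sumformer; Alberti et al., 2023).** Maps $\phi:\mathcal X\to\mathbb R^{d'}$ and $\psi:\mathcal X\times\mathbb R^{d'}\to\mathbb R^d$ define the *Sumformer*
$$\mathcal S(X)=\big[\psi(x_1,\Sigma(X)),\dots,\psi(x_n,\Sigma(X))\big],\qquad \Sigma(X)=\sum_{t=1}^n\phi(x_t).$$
We call $d'$ its *latent dimension*.

A token and a sum are enough to certify closeness to a given sequence $Z=[z_1,\dots,z_n]$. Let $m_j$ be the number of times $z_j$ occurs in $Z$, and put $m=(m_1,\dots,m_n)$. Take $r>0$ so small that the balls $B_j=\{x:|x-z_j|<r\}$ with different centres are disjoint. Define
$$\phi_Z(x)=\Big(\big(1-|x-z_j|/r\big)_+\Big)_{j=1}^n,\qquad D_Z(x,s)=|x-z_1|/r+|s-m|, \tag{1}$$
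and write $\Sigma_Z(X)=\sum_t\phi_Z(x_t)$.

The $j$-th coordinate of $\phi_Z(z_t)$ is $1$ if $z_t=z_j$ and $0$ otherwise. Hence $\Sigma_Z(Z)=m$, that is,
$$D_Z(z_1,\Sigma_Z(Z))=0. \tag{2}$$

**Lemma 3.2 (Counting).** *If $D_Z(x_i,\Sigma_Z(X))<1$, then there is a permutation $\pi$ with $\pi(1)=i$ and $x_{\pi(j)}\in B_j$ for all $j$.*

*Proof.* The $j$-th coordinate of $\phi_Z$ is at most $1$ and vanishes outside $B_j$. Therefore
$$\#\{t:x_t\in B_j\}\ \ge\ \Sigma_Z(X)_j\ >\ m_j-1.$$
So each ball contains at least as many tokens of $X$ as of $Z$, counted with repetition. The distinct balls are disjoint and together contain all $n$ tokens of $Z$, so the two counts agree in every ball. Match the tokens ball by ball. The hypothesis also gives $x_i\in B_1$, so we may match $z_1$ with $x_i$. $\square$

## 4. Universal approximation

### 4.1. Sumformer

**Theorem 4.1 (Universal Approximation by Sumformer).** *Let $f\in\mathcal F^n_{\rm equi}(\mathcal X,\mathcal Y)$ and $\varepsilon>0$. Some Sumformer $\mathcal S$ satisfies*
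$$\sup_{X\in\mathcal X^n}\|f(X)-\mathcal S(X)\|_\infty<\varepsilon.$$
*Moreover, $\phi$ and $\psi$ can be ReLU networks with two and three hidden layers, respectively.*

*Proof.* **Local tests.** For each $Z\in\mathcal X^n$, use the continuity of $f_1$ at $Z$ to choose the radius in (1) so small that $|f_1-f_1(Z)|<\varepsilon/2$ on $\mathcal X^n\cap(B_1\times\dots\times B_n)$. By Lemma 3.2 and equivariance,
$$D_Z(x_i,\Sigma_Z(X))<1\quad\Longrightarrow\quad|f_i(X)-f_1(Z)|<\varepsilon/2. \tag{3}$$

**Finite cover.** By (2), the open sets $U_Z=\{X:D_Z(x_1,\Sigma_Z(X))<1/2\}$ cover $\mathcal X^n$. Choose a finite subcover $U_{Z_1},\dots,U_{Z_N}$, and let $\phi=(\phi_{Z_1},\dots,\phi_{Z_N})$.

**Gluing.** For a token $x$ and $s=(s_1,\dots,s_N)\in(\mathbb R^n)^N$, put $R_0=1$ and
$$w_a=\big(2-2D_{Z_a}(x,s_a)\big)_+,\qquad R_a=(1-w_1-\dots-w_a)_+,$$
$$\psi(x,s)=\sum_{a=1}^N(R_{a-1}-R_a)\,f_1(Z_a). \tag{4}$$

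Evaluate these at $(x,s)=(x_i,\Sigma(X))$. Swapping $x_1$ and $x_i$ leaves $\Sigma(X)$ unchanged and gives a sequence in some $U_{Z_a}$. For this $a$ we have $w_a>1$, and thus
$$1=R_0\ge R_1\ge\dots\ge R_N=0.$$
So (4) is a convex combination. Its $a$-th coefficient is zero unless $w_a>0$, and in that case (3) gives $|f_i(X)-f_1(Z_a)|<\varepsilon/2$. Hence
$$|f_i(X)-\psi(x_i,\Sigma(X))|<\varepsilon/2\qquad\text{for all }X\text{ and }i.$$

Finally, the two hidden layers of $\phi$ compute the norms and the tents in (1). The three hidden layers of $\psi$ compute the norms, the $w_a$ and the $R_a$. $\square$

*Remark.* The outputs of $\mathcal S$ are convex combinations of points of $\mathcal Y$. If $\psi$ must take all its values in $\mathcal Y$ itself, set instead $\psi(x,s)=f_1(Z_a)$ for the first $a$ minimizing $D_{Z_a}(x,s_a)$. This map need not be a network, but (3) gives the same error bound.

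### 4.2. Transformer

Since $\phi$ and $\psi$ are already networks, no further approximation is needed.

**Theorem 4.2 (Universal Approximation by Transformer).** *Let $f\in\mathcal F^n_{\rm equi}(\mathcal X,\mathcal Y)$ and $\varepsilon>0$. Some Transformer $\mathcal T$ with five blocks, only one of which has nonzero attention, satisfies*
$$\sup_{X\in\mathcal X^n}\|f(X)-\mathcal T(X)\|_\infty<\varepsilon.$$

*Proof.* Take $\mathcal S$ from Theorem 4.1. Write $\phi=\phi_2\circ\phi_1$ and $\psi=\psi_3\circ\psi_2\circ\psi_1$, where each factor has one hidden layer. Divide each row into slots $(x,u_1,u_2,s,v_1,v_2,y)$ of the appropriate sizes. Row $i$ starts as $(x_i,0,\dots,0)$.

The five feed-forward maps perform, in order,
$$u_1\leftarrow\phi_1(x),\quad u_2\leftarrow\phi_2(u_1),\quad v_1\leftarrow\psi_1(x,s),\quad v_2\leftarrow\psi_2(v_1),\quad y\leftarrow\psi_3(v_2).$$
That is, each outputs the indicated value in its target slot and zero elsewhere. The target slot is still zero at that point, so the residual addition stores the value.

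Set $W_V=0$ in every block except the third. Let $M$ be the matrix that sends a row to the row with $u_2$ in slot $s$ and zero elsewhere. In the third block take $W_Q=W_K=0$ and $W_V=nM$. The softmax matrix is then $\frac1n\mathbf 1_{n\times n}$, so the head is
$$H\mapsto\mathbf 1_{n\times n}HM. \tag{5}$$
Every row of its output has $\Sigma(X)$ in slot $s$ and zero elsewhere. The third feed-forward map therefore reads $(x,s)=(x_i,\Sigma(X))$, and $\mathcal T=\mathcal S$. $\square$

#### 4.2.1. Network size

The depth above does not depend on $f$, $\varepsilon$, $n$ or $d$. The latent dimension is $nN$, which depends on the cover. The universality theorems place no bound on it, but it can be reduced afterwards. Appendix A proves the following.

**Proposition 4.3 (Latent Dimension).**

*(a) Theorem 4.1 holds with $d'=2(n-1)d+1$ and the same numbers of hidden layers.*

*(b) If $\phi$ and $\psi$ may be arbitrary functions, then $d'=1$ suffices.*

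The continuous construction of Alberti et al. (2023) has $d'=\binom{n+d}{d}-1$, which grows like $n^d$ for fixed $d$. It uses fewer coordinates than (a) when $d=1$ and $n>1$, and its polynomial encoder does not depend on $f$ or $\varepsilon$. The order $nd$ in (a) is known: Amir et al. (2023) obtain $2nd+1$ with analytic activations, and Syed et al. (2026) show that continuous Deep Sets on $[0,1]^d$ need latent dimension at least $d(n-1)$.

Alberti et al. use only one hidden layer for each of $\phi$ and $\psi$, by invoking the classical approximation theorem. That option remains available here. Networks with one hidden layer and a continuous nonpolynomial activation are dense in the continuous functions on any compact subset of Euclidean space (Leshno et al., 1993). Since our $\psi$ is Lipschitz, we may replace first $\phi$ and then $\psi$ by such networks, with arbitrarily small additional error.

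### 4.3. Efficient Transformers are Universal Approximators

Both efficient heads vanish when $W_V=0$. The proof of Theorem 4.2 therefore applies once the head can realize (5).

**Theorem 4.4 (Universal Approximation by Linformer).** *Theorem 4.2 holds for Linformer, for every $k\ge1$ and every $E$, with $F=\mathbf 1_{k\times n}$.*

*Proof.* Take $W_Q=W_K=0$ and $W_V=M$. The softmax matrix is $\frac1k\mathbf 1_{n\times k}$, and $\frac1k\mathbf 1_{n\times k}F=\mathbf 1_{n\times n}$. This gives (5). $\square$

In particular, $k=1$ meets the requirement $k\in\mathcal O(d/\varepsilon^2)$ of the original statement.

**Theorem 4.5 (Universal Approximation by Performer).** *Theorem 4.2 holds for Performer, for every $k\ge1$ and every choice of $\omega_1,\dots,\omega_k$.*

*Proof.* Take $W_Q=W_K=0$ and $W_V=M$. Since $\kappa(0)=k^{-1/2}(1,\dots,1)$ is a Euclidean unit vector, $\kappa(HW_Q)\kappa(HW_K)^\top=\mathbf 1_{n\times n}$. This gives (5). $\square$

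## 5. Conclusion

A sum of tent functions certifies that a sequence is close to a reordering of a given one. Compactness selects finitely many such tests, and formula (4) joins them into a ReLU network. This proves the universality of Sumformer, Transformer, Linformer and Performer in the supremum norm, with one sum or one attention layer.

Like the original theorems, the argument gives no approximation rate. It controls the depth and the latent dimension, while the widths of the feed-forward layers and of the slots that store their values grow with the cover.

## A. Proofs of the bounds on the latent dimension

None of the four universality theorems depends on this appendix.

Part (a) uses a generic linear projection. This classical device was applied to piecewise linear maps by Puthawala et al. (2020) and by Balan and Tsoukanis (2023).

*Proof of Proposition 4.3(a).* By Theorem 4.1, there are ReLU networks $\phi$ and $\psi$ with $|f_1(X)-\psi(x_1,\Sigma(X))|\le\varepsilon/8$ on $\mathcal X^n$. Both are Lipschitz. So for some $L>0$ and all $X,Z\in\mathcal X^n$,
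$$|f_1(X)-f_1(Z)|\le\varepsilon/4+L\big(|x_1-z_1|+|\Sigma(X)-\Sigma(Z)|\big). \tag{6}$$

Put $q=2(n-1)d+1$. At every point, $\phi$ agrees with one of finitely many affine maps, one for each activation pattern. Thus
$$u=\sum_{t=2}^n\big(\phi(x_t)-\phi(z_t)\big)$$
lies in the image of one of finitely many affine maps on $\mathbb R^{2(n-1)d}$. It therefore lies in one of finitely many fixed nonzero linear subspaces $V_b$, each of dimension at most $q$.

There is a linear map $P$ into $\mathbb R^q$ that is injective on each $V_b$. Indeed, let the columns of $A_b$ be a basis of $V_b$. Then $\det\big((PA_b)^\top PA_b\big)$ is a nonzero polynomial in the entries of $P$, and we choose $P$ where the product of these polynomials does not vanish. For this $P$ there is a constant $C$ with $|u|\le C|Pu|$ on $\bigcup_bV_b$.

Since $\Sigma(X)-\Sigma(Z)=u+\phi(x_1)-\phi(z_1)$, it follows that
$$|\Sigma(X)-\Sigma(Z)|\le C\,|P\Sigma(X)-P\Sigma(Z)|+(1+C\|P\|)\,|\phi(x_1)-\phi(z_1)|,$$
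where $\|P\|$ is the operator norm. As $\phi$ is Lipschitz, (6) gives a constant $K>0$ with
$$|f_1(X)-f_1(Z)|\le\varepsilon/4+K\big(|x_1-z_1|+|P\Sigma(X)-P\Sigma(Z)|\big). \tag{7}$$

Now use the encoder $P\phi$. It has two hidden layers, and its sum is $P\Sigma(X)\in\mathbb R^q$. Define new tests
$$D'_Z(x,s)=\frac{4K}{\varepsilon}\big(|x-z_1|+|s-P\Sigma(Z)|\big).$$
With $P\Sigma$ in place of $\Sigma_Z$, they satisfy (2) by definition, and (3) by (7) and equivariance. Choose a finite cover and define the decoder by (4) as before, except that every test now reads the same vector $s\in\mathbb R^q$. The error estimate and the layer count are unchanged. $\square$

Part (b) condenses the discontinuous argument of Alberti et al. (2023), with the digit encoding of Zaheer et al. (2017) written out.

*Proof of Proposition 4.3(b).* By uniform continuity, partition $\mathcal X$ into finitely many cells $C_1,C_2,\dots$ such that $|f_1(X)-f_1(Z)|<\varepsilon/2$ whenever $x_j$ and $z_j$ share a cell for every $j$. Let $\phi=(n+1)^b$ on $C_b$. The digits of $\Sigma(X)$ in base $n+1$ count the tokens in each cell.

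Given $(x,s)$, choose $Z\in\mathcal X^n$ with $z_1=x$ and $\Sigma(Z)=s$, and put $\psi(x,s)=f_1(Z)$. If there is no such $Z$, use any value in $\mathcal Y$.

For $(x,s)=(x_i,\Sigma(X))$ such a $Z$ exists, and it has the same cell counts as $X$. Hence $X$ can be reordered, with $x_i$ first, so that its $j$-th token shares a cell with $z_j$ for every $j$. Equivariance gives $|f_i(X)-\psi(x_i,\Sigma(X))|<\varepsilon/2$. $\square$
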